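# Incremental Memory Allocation in Large Storage Networks: The Asymptotic Trade-off Between Overhead and Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file of $F$ symbols is encoded and stored on $n$ nodes, and a receiver reads a random set of $r$ nodes. We ask whether one growing allocation can match, for every budget $T$, the best recovery probability attainable with $T$ symbols. When $r$, $n/r$ and $F/r$ tend to infinity and nothing is ever deleted, the least storage overhead that suffices tends to $e/(e-1)$. In the same regime we determine the whole trade-off between overhead and the number of deleted symbols. We also prove a lower bound without deletion that holds for all $n>r$ and all $F$. Finally, for large files and with a vanishing tolerance in the recovery probability, the same trade-off governs random graphs of average degree between $\ln n$ and $o(n)$, even if the designer knows the graph.

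## I. Introduction

Coding allows a storage network to keep parts of a file on many nodes, and the sizes of these parts decide who can recover it. Naor and Roth [1] minimized the total storage when every node must recover the file from its neighborhood. Leong, Dimakis and Ho [2] fixed the budget and maximized the probability of recovery from a random set of nodes. Sardari, Restrepo, Fekri and Soljanin [3] approximated this objective by independent sampling and optimized symmetric allocations, including in random graphs.

The problem for a single budget is now well understood asymptotically. Alon et al. [4] connected it to fractional matchings and to Samuels' conjecture. Feige's conjecture was proved in [5], [6], and Samuels' conjecture by Ling [7]. Chi, Sun and Wang [8] solved the independent-sampling problem for a divisible file. For large networks and files, whole copies are asymptotically best until the budget approaches $nF/r$, where even spreading takes over.

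The motivation given in [3] goes beyond a single budget. It is to adjust the persistence of a file on demand, using an MDS code to raise it gradually. The change of optimal shape obstructs this. At the transition, keeping the copies and adding an even layer doubles the storage, while discarding them deletes about $nF/r$ symbols. To our knowledge, the unavoidable cost of this transition has not been determined. Related questions arise in incremental optimization [9], [10] and in scheduling with bounded migration [11]. The constant $e/(e-1)$ is familiar from randomized ski rental [12].

We determine this cost with a lower bound and a matching construction. Section II states the problem and the main result, and Section III proves it. Section IV gives a bound for finite networks, attained by symmetric allocations, and then treats random graphs. Section V gives numerical values.

## II. Incremental Allocation Problem

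### A. Problem Statement

An *allocation* is a vector $x\in\mathbb Z_{\ge0}^n$, and a *receiver* is an $r$-subset $R$ of $[n]=\{1,\dots,n\}$, where $1\le r<n$. With an MDS code, $R$ recovers the file exactly when it holds at least $F$ symbols. No code can do with fewer, so our lower bounds apply to all codes. We use the following notation.

- $x(R)=\sum_{i\in R}x_i$, $|x|=x([n])$, and $a_+=\max(a,0)$.
- $\psi(x)$ is the fraction of receivers with $x(R)<F$.
- $\psi^*(T)=\min_{|x|=T}\psi(x)$. This function is nonincreasing and vanishes for $T\ge n\lceil F/r\rceil$.
- $B=nF/r$ is the budget at which the average receiver holds $F$ symbols.

A *schedule* is a sequence of allocations $x^0,x^1,\dots$ that is, at each $T$, as reliable as the best allocation of $T$ symbols. Given a deletion allowance $d\ge0$, we seek its least *overhead* $\beta$:

$$
\begin{array}{ll}
\text{minimize}&\beta\\
\text{subject to}&\psi(x^T)\le\psi^*(T)\ \text{ and }\ |x^T|\le\beta T\quad\text{for all }T\ge0,\\
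&\sum_{T\ge0}\sum_i\,(x_i^T-x_i^{T+1})_+\le dB .
\end{array}
$$

The double sum is the *deletion* of the schedule. Write $\beta_n(d)$ for the infimum. For $d=0$, symbols may only be appended.

### B. Main Result

For $0<z\le1$ put $D(z)=1-e^{-z}-\ln z$, and define

$$
\beta^*(d)=1+\sup_{0<z\le1}\frac{e^{-z}-d}{D(z)}.\tag{1}
$$

The function $D$ is decreasing, so $D\ge1-1/e$. Hence $\beta^*$ is continuous and nonincreasing.

**Theorem 1.** *Suppose that $r$, $n/r$ and $F/r$ tend to infinity. For every fixed $d\in[0,1]$,*

$$\beta_n(d)\to\beta^*(d).$$

*For $d<1$, the graph of $\beta^*$ consists of the points $(d_z,\beta_z)$, $0<z\le1$, where*

$$
\beta_z=\frac1{1-ze^{-z}},\qquad d_z=(\beta_z-1)\Big(\frac1z-1+\ln z\Big).\tag{2}
$$

*In particular $\beta^*(0)=e/(e-1)$, and $\beta^*(d)>1=\beta^*(1)$ for all $d<1$.*

The proof is in Section III. The lower bound remains valid if the schedule may exceed $\psi^*(T)$ by $o(1)$. The construction needs no such tolerance.

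## III. Discussion and Proof of the Main Result

The lower bound follows the expected number of symbols that a receiver still lacks. A new symbol reduces this shortfall only for receivers that currently fail. A reliable schedule has few of them, so its writes are inefficient. We make this precise in a Poisson model and then construct a matching schedule.

For $S=\sum_{i=1}^n w_iN_i$, with $w_i\ge0$ and independent Poisson variables $N_i$, write

$$\mu=\mathbf ES,\qquad f=\mathbf P(S<1),\qquad g=\mathbf E(1-S)_+ .$$

We use the identity $\mathbf E[N\phi(N)]=\mathbf EN\cdot\mathbf E\phi(N+1)$ for Poisson $N$.

The first lemma is known. It is the Poisson limit of an inequality of Ling [7, Claim 3.2]; see also Han and Nie [13]. We include a direct proof.

**Lemma 1.** *We have $g(1+\ln f)\ge f(1-\mu)$. Consequently:*

*(a) if $\mu<1$, then $f\ge e^{-\mu}$;*

*(b) if $f\le e^{-\lambda}$ with $0\le\lambda<1$, then $g\ge e^{-\lambda}(1-\mu)/(1-\lambda)$.*

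*Proof.* For $\theta\le0$, multiply the mean of each $N_i$ by $e^{\theta w_i}$. This tilts the law by $e^{\theta S}$. Differentiating an expectation in $\theta$ therefore gives its covariance with $S$, and the same holds conditionally on $S<1$.

Put $V=1-S$ and $\ell=-\ln f$. Let $m=g/f$ and $\sigma^2$ be the mean and variance of $V$ given $V>0$. Then

$$\mu'=\operatorname{Var}S,\qquad \ell'=\mu-1+m,\qquad m'=-\sigma^2 .$$

Also $\operatorname{Cov}(S,V_+)=f\,[(1-\mu)m-\sigma^2-m^2]$. Hence $J=\mu-1+m(1-\ell)$ satisfies

$$J'=\ell\sigma^2+\operatorname{Var}S+\operatorname{Cov}(S,V_+)/f .$$

By the Poisson identity,

$$\operatorname{Cov}(S,V_+)=\sum_iw_i\,\mathbf EN_i\;\mathbf E[(V-w_i)_+-V_+]\ge-f\operatorname{Var}S .$$

Thus $J'\ge0$. As $\theta\to-\infty$ we have $\mu\to0$, $\ell\to0$ and $m\to1$, so $J\to0$. Therefore $J\ge0$ at $\theta=0$, which is the stated inequality.

If $\mu<1$, the inequality forces $f>1/e$. Part (a) then follows from $g\le f$. Part (b) follows because $f/(1+\ln f)$ decreases on $(1/e,1]$, and it is trivial when $\mu\ge1$. ∎

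**Lemma 2.** *Let all $N_i$ have mean $p$. Replacing the weights $w$ by nonnegative weights $\tilde w$ decreases $g$ by at most $fp\sum_i(\tilde w_i-w_i)_+$.*

*Proof.* The decrease of $(1-S)_+$ is at most $\mathbb I(S<1)\sum_i(\tilde w_i-w_i)_+N_i$. Moreover, $\mathbf E[N_i\mathbb I(S<1)]=p\,\mathbf P(S+w_i<1)\le pf$. ∎

We next compare receivers with Poisson samples. The comparison is stated as a property because we will also need it for graphs.

**Property (P).** There are $p,\omega>0$, depending on $n$, with $p\omega B\to1$ and the following feature. If the $N_i$ are independent Poisson variables of mean $p$ and $S(x)=\omega\sum_ix_iN_i$, then for each fixed $C$,

$$\mathbf P(S(x)<1)\le\psi(x)+o(1)\quad\text{uniformly over }|x|\le CB .$$

**Lemma 3.** *Property (P) holds under the assumptions of Theorem 1.*

*Proof.* Take $\omega=1/F$ and $1-e^{-p}=(r+r^{2/3})/n$. By Chebyshev's inequality, the set $U=\{i:N_i\ge1\}$ has at least $r$ elements with probability at least $1-2r^{-1/3}$. On this event, a uniform $r$-subset $R$ of $U$ is a uniform receiver, and $x(R)\le F\,S(x)$. ∎

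Property (P) and Lemma 1(a) give, for each fixed $c<1$,

$$\psi^*(T)\ge e^{-T/B}-o(1)\quad\text{uniformly over }T\le cB.\tag{3}$$

**Lemma 4 (lower bound).** *Assume (P) and $B\to\infty$, and fix $\beta,d\ge0$. Let $M=(1+o(1))B$. Suppose that $x^0,\dots,x^M$ have deletion at most $dB$ and satisfy, uniformly in $T$,*

$$|x^T|\le\beta T,\qquad\psi(x^T)\le e^{-T/B}+o(1),\qquad\psi(x^M)=o(1).$$

*Then $\beta\ge\beta^*(d)$.*

*Proof.* Put $\tau_T=T/B$ and $\kappa=p\omega B$, so $\kappa\to1$. Let $\mu_T,f_T,g_T$ refer to $S(x^T)$. Then

$$\mu_T\le\kappa\beta\tau_T,\quad f_T\le e^{-\tau_T}+o(1),\quad g_0=1,\quad g_M\le f_M=o(1).$$

Let $a_T$ and $\delta_T$ be $\kappa/B$ times the numbers of symbols added and deleted between $T$ and $T+1$. We have $a_T=\mu_{T+1}-\mu_T+\delta_T$ and $\sum\delta_T\le\kappa d$, so $\sum a_T=O(1)$. Lemma 2 gives

$$g_T-g_{T+1}\le f_Ta_T.\tag{4}$$

Fix $z\in(0,1]$ and put $\lambda_0=1-z$. Define

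$$c_T=e^{\min(\tau_T,\lambda_0)},\qquad v_T=c_Te^{-\tau_T},\qquad W=\sum_{T<M}c_T(g_T-g_{T+1}).$$

We estimate $W$ from both sides. The $v_T$ are nonincreasing and lie in $(0,1]$. By (4) and summation by parts,

$$
\begin{aligned}
W&\le\kappa d+\sum_{T<M}v_T(\mu_{T+1}-\mu_T)+o(1)\\
&\le\kappa d+\frac{\kappa\beta}B\sum_{T<M}v_T+o(1)\\
&=d+\beta(\lambda_0+1-e^{-z})+o(1).
\end{aligned}\tag{5}
$$

On the other hand,

$$W=1+\sum_{T=1}^{M-1}(c_T-c_{T-1})g_T-c_{M-1}g_M .$$

Only indices with $\tau_{T-1}<\lambda_0$ contribute to this sum. For them, Lemma 1(b) applies with $\lambda=\tau_T+o(1)$, which stays away from $1$. It gives, uniformly,

$$g_T\ge e^{-\tau_T}\frac{1-\beta\tau_T}{1-\tau_T}-o(1).$$

Therefore

$$W\ge1+\int_0^{\lambda_0}\frac{1-\beta\tau}{1-\tau}\,d\tau-o(1)=1+\beta\lambda_0+(\beta-1)\ln z-o(1).\tag{6}$$

Comparing (5) and (6) yields $e^{-z}-d\le(\beta-1)D(z)$. Since $z$ was arbitrary, $\beta\ge\beta^*(d)$. ∎

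We turn to the construction. Each allocation has an even base layer and a few large supplements, like the extremal distributions in Samuels' problem [14]. As the base grows, the old supplements become larger than necessary. We trim them during an initial period and leave them alone afterwards.

Fix $z\in(0,1]$, put $\lambda_0=1-z$, and define

$$
u(\lambda)=\begin{cases}\beta_z-\dfrac{\beta_z-1}{1-\lambda},&0\le\lambda\le\lambda_0,\\[2mm]\beta_z(1-e^{\lambda-1}),&\lambda_0\le\lambda\le1.\end{cases}
$$

The two formulas agree at $\lambda_0$ by (2), and $u$ decreases from $1$ to $0$. For $0\le s\le\lambda$, let

$$q(s,\lambda)=u\big(\max\{s,\min(\lambda,\lambda_0)\}\big).$$

This is nonincreasing in each variable and is at least $u(\lambda)$. Moreover,

$$1-u(\lambda)+\int_0^\lambda q(s,\lambda)\,ds=\beta_z\lambda,\qquad\int_0^{\lambda_0}\big(u(s)-u(\lambda_0)\big)\,ds=d_z.\tag{7}$$

For $\lambda\le\lambda_0$, the first identity reads $1-(1-\lambda)u(\lambda)=\beta_z\lambda$. For $\lambda>\lambda_0$, its left side has derivative $u-u'=\beta_z$. The second identity is a direct integration.

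Fix $\varepsilon\in(0,1)$. For $\lambda\in[0,1]$, let $x(\lambda)$ be the sum of two layers.

- **Base.** Deal $\lfloor b(\lambda)B\rfloor$ symbols cyclically to the nodes, where $b(\lambda)=1-u(\lambda)$ for $\lambda<1$ and $b(1)=1+\varepsilon$.
- **Supplements.** Put $k(\lambda)=\lfloor\lambda B/F\rfloor$ and $s_i=iF/B$. Give each node $i\le k(\lambda)$ another $\lceil(q(s_i,\lambda)+\varepsilon)F\rceil$ symbols.

**Lemma 5 (construction).** *Suppose that $\varepsilon F\ge1$.*

*(a) $|x(\lambda)|\le(\beta_z+3\varepsilon)\lambda B$.*

*(b) Along any nondecreasing sequence of values of $\lambda$, the deletion is at most $(d_z+\lambda_0/F)B$.*

*(c) A set of nodes holding at least $(b(\lambda)-\varepsilon)F$ base symbols recovers the file if it meets $[k(\lambda)]$ or if $\lambda=1$. When $r\le\varepsilon F$, every receiver holds that many base symbols.*

*Proof.* (a) Since $q$ is nonincreasing in $s$, the supplements total at most $B\int_0^\lambda q(s,\lambda)\,ds+2\varepsilon\lambda B$. Add the base and use (7).

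(b) The base only grows. Once created, supplement $i$ is constant if $s_i\ge\lambda_0$. Otherwise it decreases by at most $(u(s_i)-u(\lambda_0))F+1$ in total. Sum over $i$, using the monotonicity of $u$ and (7).

(c) Each supplement has at least $(u(\lambda)+\varepsilon)F$ symbols, and $b(1)-\varepsilon=1$. This proves the first claim. Each node holds at least $\lfloor b(\lambda)F/r\rfloor$ base symbols, so each receiver holds at least $b(\lambda)F-r$. ∎

For small budgets we use a theorem of Frankl [15]: if $n\ge(2s+1)r-s$, a family of $r$-subsets of $[n]$ without $s+1$ pairwise disjoint members has at most $\binom nr-\binom{n-s}r$ members. We also use the fact that the fraction of receivers missing $[k]$ is

$$\binom{n-k}r\Big/\binom nr\le(1-r/n)^k\le e^{-kF/B}.\tag{8}$$

*Proof of Theorem 1.* Take $M=n\lceil F/r\rceil=(1+o(1))B$, so that $\psi^*(M)=0$. Storing $\lfloor T/F\rfloor$ whole copies shows, by (8), that $\psi^*(T)\le e^{-T/B}+o(1)$ for $T\le M$. Lemmas 3 and 4, applied along any subsequence, give $\liminf\beta_n(d)\ge\beta^*(d)$.

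For the upper bound, set

$$x^T=x(\lambda_T),\qquad\lambda_T=\min\{1,(1+\varepsilon)T/B\}.\tag{9}$$

By Lemma 5(a), the overhead is at most $(1+\varepsilon)(\beta_z+3\varepsilon)$. We check that $\psi(x^T)\le\psi^*(T)$ for all $T$ once $n$ is large.

1. If $T\ge B/(1+\varepsilon)$, then $\lambda_T=1$ and $\psi(x^T)=0$.
2. If $B/4\le T<B/(1+\varepsilon)$, then Lemma 5(c) and (8) give $\psi(x^T)\le e^{-(1+\varepsilon)T/B+r/n}$. By (3), this is below $\psi^*(T)$ throughout the range for large $n$.
3. If $T<B/4$, put $s=\lfloor T/F\rfloor<n/(4r)$. An allocation of $T$ symbols cannot serve $s+1$ disjoint receivers. Frankl's theorem gives $\psi^*(T)\ge\binom{n-s}r/\binom nr$. This is at least $\psi(x^T)$, because $k(\lambda_T)\ge s$.

Letting $\varepsilon\to0$ and using Lemma 5(b), we obtain

$$\limsup\beta_n(d)\le\beta_z\quad\text{if }d>d_z,\text{ or if }d=0\text{ and }z=1.\tag{10}$$

Together with the lower bound and the continuity of $\beta^*$, this shows $\beta^*(d_z)\le\beta_z$. Direct substitution gives $e^{-z}-d_z=(\beta_z-1)D(z)$, so equality holds by (1).

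Finally, $d_z$ is continuous in $z$, with $d_1=0$ and $d_z\to1$ as $z\to0$. It therefore takes every value in $[0,1)$. For $d>0$, let $d_z$ increase to $d$ in (10). For $d=0$, take $z=1$. The last assertion of the theorem follows from (1) and (2). ∎

## IV. Finite Networks and Symmetric Allocations

Without deletion there is also a bound for finite parameters. The area under the failure curve has a minimum that the symmetric allocations of [3] attain, at both minimal and maximal spreading.

**Theorem 2.** *Let $1\le r<n$ and $F\ge1$. If $y^0=0$ and each $y^{t+1}$ adds one symbol to $y^t$, then*

$$\sum_{t\ge0}\psi(y^t)\ge\frac{F(n+1)}{r+1}.\tag{11}$$

*For every divisor $k\le r$ of $F$, equality holds when nodes $1,2,\dots,n$ are filled in turn with $F/k$ symbols each. Moreover,*

$$\beta_n(0)\ge\frac{F(n+1)}{(r+1)\sum_{T\ge0}\psi^*(T)}.\tag{12}$$

*Proof.* Let $\Theta(R)$ be the first $t$ with $y^t(R)\ge F$. The left side of (11) is the average of $\Theta(R)$, so we may assume that all these times are finite. Since $y^{\Theta(R)}(R)=F$,

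$$\sum_R\Theta(R)=F\binom nr+\sum_{|Z|=r+1}\ \sum_{i\in Z}y_i^{\Theta(Z\setminus\{i\})}.$$

For each $Z$, choose $j\in Z$ minimizing $\Theta(Z\setminus\{j\})$. Allocations only grow, so the inner sum is at least

$$\sum_{i\in Z\setminus\{j\}}y_i^{\Theta(Z\setminus\{j\})}=F .$$

Hence $\sum_R\Theta(R)\ge F\binom{n+1}{r+1}$, which is (11).

For the symmetric filling, $\Theta(R)$ is $F/k$ times the $k$th smallest element of $R$. That element has average $k(n+1)/(r+1)$, so equality holds.

For (12), refine a schedule without deletion and with overhead $\beta$ into single-symbol steps. Continue arbitrarily once every receiver succeeds. Since $\psi^*$ is nonincreasing, summation by parts gives

$$\sum_t\psi(y^t)\le\sum_T\psi^*(T)\big(|x^{T+1}|-|x^T|\big)\le\beta\sum_T\psi^*(T).\qquad∎$$

Under the assumptions of Theorem 1, $\sum_T\psi^*(T)\le(1-1/e+o(1))B$. Thus (12) gives a second, elementary proof of the lower bound $e/(e-1)$.

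Overhead is unavoidable even for $r=2$ and fixed even $F$. Shares of size $F$ or $F/2$ give

$$\sum_T\psi^*(T)\le B\int_0^1\min\{(1-\tau/2)^2,\,1-\tau^2\}\,d\tau+o(B)=\Big(\frac{14}{25}+o(1)\Big)B,$$

and therefore $\liminf_{n\to\infty}\beta_n(0)\ge25/21$.

### A. Schedules in Random Graphs

Let $G$ be the random graph $G(n,\rho)$, and put $r=n\rho$ and $B=nF/r$. The receivers are now the $n$ closed neighborhoods $\Gamma(v)$. Define $\psi$ and $\psi^*$ for these receivers, allowing allocations to depend on $G$. Let $\beta_G(d,\eta)$ be the least overhead when the reliability requirement is relaxed to $\psi(x^T)\le\psi^*(T)+\eta$.

**Theorem 3.** *Suppose that $r\ge\ln n$, $r/n\to0$ and $F\to\infty$, and fix $d\in[0,1]$. If $\eta\to0$ sufficiently slowly, then $\beta_G(d,\eta)\to\beta^*(d)$ in probability. The lower bound holds for every $\eta\to0$. The upper bound is attained by schedules that do not depend on $G$.*

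We use two published facts.

- If $A$ is the adjacency matrix and $r\ge\ln n$, then $\|A-\mathbf EA\|=O(\sqrt r)$ with high probability [16, Theorem 5.2].
- For $m$ independent samples and a class of sets of VC dimension $\nu\le m$, the probability that some empirical frequency errs by more than $\varepsilon$ is at most $8(em/\nu)^\nu e^{-m\varepsilon^2/32}$ [17, Chapters 12–13]. Halfspaces in $\mathbb R^h$ have $\nu=h+1$.

**Lemma 6.** *Under the assumptions of Theorem 3, the following hold on events of probability tending to one, with deterministic $o(1)$ terms.*

*(a) For all $k\le n$, the fraction of receivers missing $[k]$ is at most $e^{-kF/B}+o(1)$.*

*(b) Uniformly over $0\le b\le2$, dealing $\lfloor bB\rfloor$ symbols cyclically gives at least $(b-o(1))F$ symbols to all but $o(n)$ receivers.*

*(c) Property (P) holds.*

*Proof.* (a) The number of such receivers is binomial with parameters $n-k$ and $(1-\rho)^k$. Apply Hoeffding's inequality and a union bound over $k$.

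(b) For fixed $b$, the number of symbols held by a given receiver has mean at least $bF-1$. Its variance is at most $bF(bF/r+1)=o(F^2)$. Chebyshev's and Markov's inequalities prove the claim for this $b$. Monotonicity in $b$ and a finite grid make it uniform.

(c) Fix $C$ and a small $\varepsilon>0$. The spectral bound gives $\|A+I-\rho\mathbf 1\mathbf 1^{\mathsf T}\|\le K\sqrt r$ with high probability, for a constant $K\ge1$. Put $\gamma=\varepsilon^3/(K^2C)$ and $h=\lfloor C/(\gamma\rho)\rfloor=o(n)$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables of mean $\rho$.

For a fixed $h$-set $H$, the rows $(A_{vi})_{i\in H}$ with $v\notin H$ are independent copies of $(\xi_i)_{i\in H}$. There are only $e^{o(n)}$ choices of $H$, and the prefactor in the VC bound is also $e^{o(n)}$. With high probability, therefore, these rows estimate the probability of every halfspace to within $\varepsilon$, simultaneously for all $H$.

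Assume that both events hold, and take any $x$ with $|x|\le CB$. Put $w=x/F$, and choose an $h$-set $H$ containing every $i$ with $w_i>\gamma$. Let $y$ equal $w$ outside $H$ and zero on $H$, and put $L=\rho|y|$. Since $\|y\|_2^2\le\gamma C/\rho$,

$$\sum_v\big(y(\Gamma(v))-L\big)^2\le\varepsilon^3n,\qquad\operatorname{Var}\sum_i\xi_iy_i\le\varepsilon^3 .$$

Thus $y(\Gamma(v))\le L+\varepsilon$ for all but $\varepsilon n$ vertices, and $\sum_i\xi_iy_i\ge L-\varepsilon$ with probability at least $1-\varepsilon$. It follows that

$$
\begin{aligned}
\psi(x)&\ge\mathbf P\Big(\sum_{i\in H}\xi_iw_i<1-L-\varepsilon\Big)-2\varepsilon-\frac hn\\
&\ge\mathbf P\Big(\sum_i\xi_iw_i<1-2\varepsilon\Big)-3\varepsilon-\frac hn .
\end{aligned}
$$

Choose $p$ with $1-e^{-p}=\rho$, realize $\xi_i$ as $\mathbb I(N_i\ge1)$, and take $\omega=1/((1-2\varepsilon)F)$. The last probability is then at least $\mathbf P(S(x)<1)$. Letting $\varepsilon\to0$ and $C\to\infty$ sufficiently slowly proves (P). ∎

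*Proof of Theorem 3.* Work on the events of Lemma 6. Part (a) gives $\psi^*(T)\le e^{-T/B}+o(1)$ for $T\le2B$. Part (b) gives $\psi^*(M)=o(1)$ for some $M=(1+o(1))B$. With part (c), Lemma 4 proves the lower bound for every $\eta\to0$.

For the upper bound, use the schedule (9). Its overhead and deletion obey Lemma 5(a) and (b). By Lemma 5(c) and Lemma 6(a) and (b), its failure fraction is $o(1)$ if $\lambda_T=1$, and at most $e^{-T/B}+o(1)$ otherwise. In the latter case $T<B/(1+\varepsilon)$, so (3) applies. Hence $\psi(x^T)\le\psi^*(T)+o(1)$ uniformly in $T$. Choose $z$ as in the proof of Theorem 1, and let $\varepsilon\to0$ and $d_z\to d$ sufficiently slowly. ∎

## V. Numerical Values and Conclusion

The following rounded values come from (2).

| $z$ | Deletion $d_z$, in units of $nF/r$ | Least overhead $\beta_z$ |
|---|---|---|
| 1 | 0 | 1.582 |
| 0.5 | 0.134 | 1.435 |
| 0.25 | 0.390 | 1.242 |
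| 0.1 | 0.666 | 1.099 |
| 0.02 | 0.902 | 1.020 |

In the regime of Theorem 1, the gradual scaling envisaged in [3] is possible, but no code makes it free. Appending alone requires about 58% more storage than optimizing each budget separately. Bringing this excess down to $o(1)$ requires deleting $(1-o(1))nF/r$ symbols. An asymptotically optimal schedule starts spreading data from the outset and spends its deletion allowance early.

We have not determined the optimal overhead for fixed $r\ge2$ or for fixed $F\ge2$. In those cases Theorem 2 gives only a lower bound, and only for schedules without deletion.

## References

[1] M. Naor and R. M. Roth, "Optimal file sharing in distributed networks," *Proc. FOCS*, 1991.

[2] D. Leong, A. G. Dimakis and T. Ho, "Distributed storage allocation problems," *Proc. NetCod*, 2009. See also "Distributed storage allocations," arXiv:1011.5287.

[3] M. Sardari, R. Restrepo, F. Fekri and E. Soljanin, "Memory allocation in distributed storage networks," arXiv:1001.3159.

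[4] N. Alon, P. Frankl, H. Huang, V. Rödl, A. Ruciński and B. Sudakov, "Large matchings in uniform hypergraphs and the conjectures of Erdős and Samuels," arXiv:1107.1219.

[5] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou, "Sharp small-deviation inequalities for sums of independent nonnegative random variables," arXiv:2607.23980.

[6] Z. Nie and J. Wei, "On Feige's conjecture," arXiv:2607.24528.

[7] Z. Ling, "On Samuels' conjecture," arXiv:2608.18392.

[8] C. Chi, S. Sun and Y. Wang, "A proof of the Erdős matching conjecture for large matchings via sharp tail probability for sums of i.i.d. nonnegative random variables," arXiv:2610.16203.

[9] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, 2003.

[10] Y. Disser, M. Klimm, K. Schewior and D. Weckbecker, "Incremental maximization via continuization," *Proc. ICALP*, 2023.

[11] P. Sanders, N. Sivadasan and M. Skutella, "Online scheduling with bounded migration," *Proc. ICALP*, 2004.

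[12] A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.

[13] Y. Han and Z. Nie, "A sharp refinement of Samuels' inequality via cap moves," arXiv:2608.22816.

[14] S. M. Samuels, "On a Chebyshev-type inequality for sums of independent random variables," *Ann. Math. Statist.*, vol. 37, 1966.

[15] P. Frankl, "Improved bounds for Erdős' matching conjecture," *J. Combin. Theory Ser. A*, vol. 120, 2013.

[16] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[17] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
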